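# FULL SELF-REGULAR STEPS NEAR A CENTER OF A LINEAR PROGRAM CONVERGE TO COMPLEMENTARY TWO-CYCLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies repeated full steps along the self-regular direction $v^{-3}-v$, at a fixed barrier parameter, for strictly feasible linear programs. The starting points from which the iterates converge to the center form a null set. Nevertheless, every orbit that starts near the center stays near it and converges to a two-cycle, possibly trivial. If the initial vector $v-e$ is not too close to a coordinate hyperplane, the primal and dual displacements of this cycle are strictly complementary and lie in the orthant of $v-e$. Consequently, after a small enough barrier update, the oscillation solves a linear feasibility problem at a linear rate. The neighborhood and the constants depend on the data.

AMS Mathematics Subject Classification: 90C51, 90C05, 37N40.

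Key words and phrases: linear programming, interior-point methods, full step, self-regular proximity, two-cycle, strict complementarity.

## 1. Introduction

Consider the linear programming (LP) problem and its dual,

$$(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$.

Peng *et al.* [11] derived search directions from self-regular proximities. Peng and Terlaky [12] analyzed damped steps for the proximity $\Phi(v)=\frac12\|v-v^{-1}\|^2$, where $v=\sqrt{xs/\mu}$. Liu and Chen [8] took a *full* step along $-\nabla\Phi(v)=v^{-3}-v$ as the feasibility step in the infeasible method of Roos [13]. For centering, however, they returned to the classical Newton direction. We ask what their step does when it is itself used for centering.

Full centering steps converge quadratically for the directions in the unified analyses of Illés *et al.* [6] and Lee and Yun [7]. The right-hand sides of those directions have slope $-2$ at $v=e$. Here the slope is $-4$, and the Jacobian of the step at the center is $-I$, so linearization gives no answer. Period-two attractors are known for gradient descent beyond its critical step length; see Chen and Bruna [4], MacDonald *et al.* [9] and Moon [10]. Our problem is critical in all $n$ directions at once, and to our knowledge it has not been studied.

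For strictly feasible problems and fixed $\mu$ we obtain the following results.

- The two-cycles correspond one-to-one to complementary pairs of primal and dual chords (Theorem 1).
- Every orbit that starts in a data-dependent neighborhood of the center converges to a possibly trivial two-cycle, with error $O(k^{-1/2})$ after $k$ steps (Theorem 2).
- Under a nondegeneracy condition on such a start, the convergence is linear and the cycle is strictly complementary, with prescribed signs (Theorem 3). This solves linear feasibility problems (Corollary 1).
- Among all strictly feasible starts, only a null set leads to the center (Theorem 4).

The proofs compare the iteration with a cubic differential equation. Flows that solve LP problems are classical, see Faybusovich [5], but this one involves only a fixed orthogonal projection. The symmetric form of the step in Lemma 1 is the polarization familiar from Kahan's method [3]. The passage from error bounds to rates follows the usual Łojasiewicz argument [1].

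Throughout, $\|\cdot\|$ is the Euclidean norm and $e$ is the all-one vector. Products, quotients and powers of vectors are componentwise, and $\Pi(z):=\prod_i z_i$.

## 2. The statement of the iteration

Assume that $(P)$ and $(D)$ are strictly feasible, as the perturbed problems in [8, 13] are, and fix $\mu>0$. With no reduction of the residuals, the step of [8] is defined by

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu(v^{-2}-v^2).$$

Let $(\bar x,\bar s)$ be the $\mu$-center, and replace $(x,s)$ by $(x/\bar x,s/\bar s)$. Then $\mu=1$ and the center is $(e,e)$. A pair is *feasible* if $x-e\in\mathcal L$ and $s-e\in\mathcal L^\perp$, where $\mathcal L$ is the null space of $A\operatorname{diag}(\bar x)$. The iteration takes the form shown in Figure 1.

> **Input:** a subspace $\mathcal L\subseteq\mathbb R^n$ and vectors $x^0,s^0>0$.
>
> **for** $k=0,1,\dots$, as long as $x^k,s^k>0$, **do**
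>
> 1. find $\Delta x^k\in\mathcal L$, $\Delta s^k\in\mathcal L^\perp$ with $s^k\Delta x^k+x^k\Delta s^k=(x^ks^k)^{-1}-x^ks^k$;
> 2. set $(x^{k+1},s^{k+1}):=(x^k+\Delta x^k,\ s^k+\Delta s^k)$.
>
> Figure 1: Repeated full self-regular steps

The step is unique because the map $J_kd:=s^kPd+x^kQd$ is nonsingular. Here $P$ and $Q$ are the orthogonal projections onto $\mathcal L$ and $\mathcal L^\perp$. We do not require the start to be feasible unless we say so, since any positive start is feasible for some other $b$ and $c$. A *two-cycle* consists of two positive pairs that the step interchanges. It is *trivial* if they coincide, that is, if $xs=e$.

Put

$$w^k:=x^ks^k=(v^k)^2,\qquad u^k:=w^k-e,\qquad \eta_k:=\|x^k-e\|+\|s^k-e\|.$$

For a feasible pair, $(x-e)^T(s-e)=0$ gives $\|\sqrt x-\sqrt s\|=\|v-e\|$. Hence $\eta_0=O(\|u^0\|)$ for feasible starts with $\|u^0\|\le1$.

Our main variable is the step with its alternating sign removed,

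$$z^k:=(-1)^{k+1}(\Delta x^k+\Delta s^k).$$

By this definition,

$$x^{k+2}-x^k=(-1)^kP(z^{k+1}-z^k),\qquad s^{k+2}-s^k=(-1)^kQ(z^{k+1}-z^k).\tag{1}$$

For $z\in\mathbb R^n$ we write $p=Pz$, $q=Qz$ and

$$h(z):=pq,\qquad f(z):=-z\,h(z),\qquad E:=\{z:\ h(z)=0\}.$$

The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They depend only on $\mathcal L$ unless stated otherwise.

**Lemma 1.** *Let $p=Pz^k$ and $q=Qz^k$. Then $w^{k+1}=1/w^k+pq$. If $x^{k+1},s^{k+1}>0$, then*

$$J_{k+1}(z^{k+1}-z^k)=-\frac{(s^{k+1}p+x^kq)\,pq}{w^{k+1}}.\tag{2}$$

*Proof.* The first identity follows by expanding $x^{k+1}s^{k+1}$. The equation of the step can be written as

$$s^kx^{k+1}+x^ks^{k+1}=w^k+1/w^k.$$

Subtracting it from the same equation for $k+1$ gives

$$s^{k+1}(x^{k+2}-x^k)+x^{k+1}(s^{k+2}-s^k)=\frac{(w^{k+1}-w^k)(w^{k+1}-1/w^k)}{w^{k+1}}.$$

Now use (1), the first identity, and $w^{k+1}-w^k=(-1)^{k+1}(s^{k+1}p+x^kq)$. □

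**Lemma 2.** *For every $z$ one has $e^Th=0$, $h\le z^2/4$, and*

$$\|h\|^{3/2}+\|ph\|+\|qh\|\le C\|f\|.\tag{3}$$

*In particular, $E$ is the zero set of $f$. Moreover,*

$$\operatorname{dist}(z,E)\le C\|f\|^{1/3},\qquad \big(\min_iz_i^2\big)\operatorname{dist}(z,E)\le C\|f\|.\tag{4}$$

*Proof.* The first two claims follow from $p^Tq=0$ and $p+q=z$. So some index has $h_i\ge\|h\|_\infty/n$, and for this index $|f_i|\ge2h_i^{3/2}$. This bounds $\|h\|^{3/2}$. The rest of (3) follows from $|p_i|,|q_i|\le|z_i|+|h_i|^{1/2}$.

For each $i$ select whichever of $p_i,q_i$ has the smaller modulus. The selected entries are the value at $z$ of one of finitely many linear maps, each with kernel contained in $E$. Hence $\operatorname{dist}(z,E)\le C\|\min(|p|,|q|)\|$. Finally, $\min(|p_i|,|q_i|)\le|h_i|^{1/2}$ and $z_i^2\min(|p_i|,|q_i|)\le2|f_i|$. □

The next lemma shows that $z^k$ follows the field $f$ with a small *relative* error.

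**Lemma 3.** *If $\eta_k\le\rho\le1/4$, then*

$$\|z^k-2(-1)^ku^k\|\le C\rho\|u^k\|.\tag{5}$$

*If also $\eta_{k+1}\le\rho$, then*

$$\|z^{k+1}-z^k-f(z^k)\|\le C\rho\|f(z^k)\|.\tag{6}$$

*Proof.* We have $\|J_k-I\|\le\eta_k$ and $J_kz^k=(-1)^ku^k(e+1/w^k)$, which gives (5). The right-hand side of (2) differs from $f(z^k)$ by at most $C\rho(\|ph\|+\|qh\|)$. Thus (6) follows from (3). □

## 3. Analysis of the limiting flow

We now study $\dot z=f(z)$. If $z(t)$ is a solution, then so is $\lambda z(\lambda^2t)$ for every $\lambda>0$.

**3.1. Effect of the flow.** Each coordinate of a solution keeps its sign. Reversing the signs of some coordinates in both $z$ and $\mathcal L$ leaves $h$ unchanged. When studying one solution we may therefore assume $z\ge0$.

Let $K$ be the support of $z$ and $Z$ its complement. Since $q_Z=-p_Z$,

$$\sum_{i\in K}h_i=-\sum_{i\in Z}h_i=\|p_Z\|^2.\tag{7}$$

Identity (7) holds for every vector that vanishes on $Z$. Along the solution,

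$$\frac d{dt}\sum_{i\in K}\log z_i=-\|p_Z\|^2,\qquad \frac d{dt}z_i^{-2}=\frac{2h_i}{z_i^2}\le\frac12\quad(i\in K).\tag{8}$$

Also $\frac d{dt}z_i^{-1}=q_i-q_i^2/z_i=p_i-p_i^2/z_i$. For $\alpha\in\mathcal L$ and $\beta\in\mathcal L^\perp$ we have $\alpha^Tq=\beta^Tp=0$, and hence

$$\frac d{dt}\sum_{i\in K}\frac{\alpha_i+\beta_i}{z_i}=(\alpha_Z-\beta_Z)^Tp_Z-\sum_{i\in K}\frac{\alpha_iq_i^2+\beta_ip_i^2}{z_i}.\tag{9}$$

**Lemma 4.** *Every solution exists for all $t\ge0$. If $\inf_{t\ge0}\|z(t)\|>0$, then $\inf_{t\ge0}\|h(z(t))\|/\|z(t)\|^2=0$.*

*Proof.* In this proof the constants may depend on the solution. By (8), $z_i\ge\gamma(1+t)^{-1/2}$ on $K$, and $\prod_Kz_i$ does not increase. So $z$ grows at most polynomially and exists for all $t\ge0$. Moreover $\int_0^t\|p_Z\|^2\le C\log(2+t)$.

By Tucker's theorem [14], there are nonnegative $\alpha\in\mathcal L$ and $\beta\in\mathcal L^\perp$ with $\alpha+\beta>0$. Integrating (9) and using the Cauchy–Schwarz inequality, we get

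$$\int_0^t\sum_{i\in K}\frac{\alpha_iq_i^2+\beta_ip_i^2}{z_i}\le C+C\sqrt{t\log(2+t)}=o(t).$$

We have $\min(p_i^2,q_i^2)\ge h_i^2/\|z\|^2$, and $\|h\|\le C\|h_K\|$ by (7). So the integrand is at least $\gamma\|z\|\,(\|h\|/\|z\|^2)^2$, and the claim follows. □

**3.2. Upper bound for the length.** A *path* is a Lipschitz map $z:[0,T]\to\mathbb R^n$. For a path put

$$g:=\dot z-f(z),\qquad \ell:=\int_0^T\|f(z)\|\,dt,\qquad G:=\int_0^T\|g\|\,dt.$$

We call $G$ the *defect*. The length of the path is at most $\ell+G$. Passing to $\lambda z(\lambda^2t)$ multiplies both $\ell$ and $G$ by $\lambda$.

**Lemma 5.** *Every path satisfies*

$$\ell\le C\big(\operatorname{dist}(z(0),E)+G\big).\tag{10}$$

*Proof.* We use induction on $n$. For $n\le1$ we have $f=0$.

*Step 1: paths near a unit vector $z^*\in E$.* In this step the constants may depend on $z^*$, but not on the small radius $\rho$.

Let $S_1$ and $S_2$ be the supports of $Pz^*$ and $Qz^*$, which are disjoint. Let $K=S_1\cup S_2$, with complement $Z$. Define the linear map

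$$r(z):=(q_{S_1},p_{S_2})\in\mathbb R^K.$$

Then $r(z^*)=0$, and $h_i=r_i(z_i-r_i)$ for $i\in K$. With $D:=\operatorname{diag}(z_K^*)^2$ we get

$$f_K(z)=-Dr+O(\rho\|r\|)\qquad\text{for }\|z-z^*\|\le2\rho.\tag{11}$$

The subspaces

$$\tilde{\mathcal L}:=\{\alpha_Z:\alpha\in\mathcal L,\ \alpha_{S_2}=0\}\quad\text{and}\quad\{\beta_Z:\beta\in\mathcal L^\perp,\ \beta_{S_1}=0\}$$

are orthogonal complements in $\mathbb R^Z$. This follows from $(\mathcal L\cap\{\alpha_{S_2}=0\})^\perp=\mathcal L^\perp+\mathbb R^{S_2}$. Let $\tilde P,\tilde Q,\tilde f,\tilde E$ be the objects associated with $\tilde{\mathcal L}$.

Given $z$, choose $\alpha,\beta$ as in this display with $\alpha_Z=\tilde Pz_Z$ and $\beta_Z=\tilde Qz_Z$. Then $y:=z-\alpha-\beta$ vanishes on $Z$, and $r(z)=My$, where $M$ is the restriction of $r$ to $\mathbb R^K$. By (7), every $y\in\mathbb R^K$ satisfies

$$y^TMy=\|My\|^2+\|(Py)_Z\|^2.\tag{12}$$

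We draw two conclusions from (12). First, $(Py)_Z$ vanishes on $\ker M$, so $\|(Py)_Z\|\le C\|My\|$. Since $p_Z=\tilde Pz_Z+(Py)_Z$ and $q_Z=\tilde Qz_Z-(Py)_Z$, it follows that

$$f_Z(z)=\tilde f(z_Z)+O(\rho^2\|r\|)\qquad\text{for }\|z-z^*\|\le2\rho.\tag{13}$$

Second, the form $y^TMy$ is nonnegative, so $\ker M$ is orthogonal to the range of $M$. If $r$ lies in this range and $MDr=0$, then $r^TDr=0$ and thus $r=0$. Therefore

$$(Dr)^TM(Dr)\ge\|MDr\|^2\ge\gamma\|r\|^2\qquad\text{for every }r=r(z).$$

Now take a path in the ball $U$ of radius $\rho$ about $z^*$. By (11),

$$\dot r=-MDr+O(\rho\|r\|+\|f_Z\|+\|g\|).$$

For small $\rho$ this gives, almost everywhere,

$$\frac d{dt}\sqrt{r^TDr}\le-\gamma\|r\|+C(\|f_Z\|+\|g\|).$$

Hence

$$\int\|r\|\le C\Big(\|r(z(0))\|+\int\|f_Z\|+G\Big).$$

The induction hypothesis for the path $z_Z$, together with (13), gives

$$\int\|f_Z\|\le C\Big(\operatorname{dist}(z_Z(0),\tilde E)+G+\rho^2\int\|r\|\Big).$$

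For small $\rho$ these two bounds and (11) yield

$$\ell\le C\big(\|r(z(0))\|+\operatorname{dist}(z_Z(0),\tilde E)+G\big).$$

A point $z'\in E$ nearest to $z(0)$ lies within $2\rho$ of $z^*$. By (11), $r(z')=0$, and then $z_Z'\in\tilde E$ by (13). This proves (10) for paths in $U$.

Fix such a $\rho$, and apply the bound up to the first exit time from $U$. We find $\delta>0$ such that every path with $\|z(0)-z^*\|<\delta$ and $G<\delta$ stays in $U$, and so satisfies (10). For $\lambda>0$, call the open ball of radius $\lambda\delta$ about $\lambda z^*$ a *trap*. By scaling, (10) holds for paths that start in this trap and have $G<\lambda\delta$.

*Step 2: there are $\delta_0,C_0>0$ such that $\ell\le C_0$ whenever $\|z(0)\|=1$, $\min_t\|z(t)\|\ge\frac12$ and $G\le\delta_0$.*

Take the exact solution that starts at a unit vector $\omega$. By Lemma 4, at some time $t_0$ it either has norm less than $\frac12$ or lies in a trap. By Gronwall's inequality, paths that start near $\omega$ and have small defect stay close to this solution up to time $\min(T,t_0)$. A path of the stated kind therefore either ends by time $t_0$ or is in the trap at time $t_0$. In both cases $\ell$ is bounded. The claim follows from the compactness of the unit sphere.

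*Step 3: $\ell\le C(\|z(0)\|+G)$.*

Suppose first that the path does not vanish. Cut it into consecutive pieces as follows. Piece $j$ starts with norm $a_j$, and ends as soon as the norm equals $a_j/2$ or its defect $G_j$ equals $\delta_0a_j$. There are finitely many pieces, since the path is Lipschitz and bounded away from $0$.

By Step 2 and scaling, $\ell_j\le C_0a_j$. So either $a_{j+1}=a_j/2$, or $a_{j+1}\le(1+C_0+\delta_0)G_j/\delta_0$. Summing gives $\sum_ja_j\le2a_0+CG$, as required. For a general path, apply this bound on compact subintervals of the components of $\{t:z(t)\ne0\}$, pass to the limit and add.

*Step 4: conclusion.* If $z(0)=0$, Step 3 gives (10). Otherwise scale so that $\|z(0)\|=1$. Finitely many traps cover the unit vectors of $E$. So there is $\delta_1>0$ such that Step 1 gives (10), with a uniform constant, whenever $\operatorname{dist}(z(0),E)+G<\delta_1$. In the remaining case (10) follows from Step 3. □

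**3.3. Solutions that tend to zero.** For a nonzero $\sigma\in\{0,\pm1\}^n$ put $O_\sigma:=\{z:\operatorname{sign}z=\sigma\}$. Call $\sigma$ *free* if the closure of $O_\sigma$ meets $E$ only at $0$. After a change of time, the direction $\omega=z/\|z\|$ of a solution satisfies

$$\dot\omega=F(\omega):=f(\omega)-(\omega^Tf(\omega))\,\omega.\tag{14}$$

**Lemma 6.** *(a) If $\sigma$ is not free, every solution of $\dot z=f(z)$ in $O_\sigma$ converges to a nonzero point of $E$.*

*(b) If $\sigma$ is free, there is $\zeta\in O_\sigma$ such that $\omega_\sigma:=\zeta/\|\zeta\|$ is globally asymptotically stable for (14) on the unit vectors of $O_\sigma$. The Jacobian $f'(\zeta)$ has a positive eigenvalue.*

*Proof.* Assume $\sigma\ge0$, with support $K$ and complement $Z$.

(a) Let $z^*\ne0$ be a point of $E$ in the closure of $O_\sigma$. Then $Pz^*$ and $Qz^*$ are nonnegative and vanish on $Z$. By (9), $\sum_Kz_i^*/z_i$ does not increase, so $z$ stays away from $0$. By Lemma 5 the solution has finite length. Its limit is a zero of $f$.

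(b) Let $P_K,Q_K$ be the principal submatrices of $P,Q$ indexed by $K$. For $y\in\mathbb R^K$ we now write $p=P_Ky$ and $q=Q_Ky$. By (7), $p^Tq=\|(Py)_Z\|^2\ge0$. For $\alpha,\beta\in\mathbb R^K$, extended by zeros, we claim that

$$P_K\beta+Q_K\alpha=0,\ \ \alpha\beta\ge0\quad\Longrightarrow\quad\alpha\beta=0,\ \ \alpha\in\mathcal L,\ \ \beta\in\mathcal L^\perp.\tag{15}$$

Indeed, $y=\alpha-\beta$ has $p=\alpha$ and $q=-\beta$. So $-\alpha^T\beta=\|(Py)_Z\|^2$, and both sides must vanish.

Since $\sigma$ is free, (15) shows that $P_K\beta+Q_K\alpha=0$ has no nonzero nonnegative solution. By Gordan's theorem, the cone $\{y:p>0,\ q>0\}$ is nonempty. On its closure, $p^Tq=0$ implies $y\in E$ and hence $y=0$. Therefore $p^Tq\ge\gamma\|y\|^2$ on this cone, and

$$\sum_{i\in K}\big(2p_iq_i-\log(p_iq_i)\big)$$

attains its minimum over the cone at some point $\zeta=\hat p+\hat q>0$. At this point

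$$P_K(2\hat q-1/\hat p)+Q_K(2\hat p-1/\hat q)=0.$$

The product of the two vectors in parentheses is $(2\hat p\hat q-e)^2/(\hat p\hat q)$. Thus (15) gives $\hat p\hat q=e/2$.

Consider $\dot y=f(y)+y/2$ on $O_\sigma$. The function $H(y):=\sum_K(\zeta_i/y_i+\log y_i)$ has compact sublevel sets, and $\zeta$ is its only minimizer. The identity $(\hat p^2q+\hat q^2p)y-\zeta^2pq=(\hat pq-\hat qp)^2$ gives

$$\frac{\zeta pq}y\le\frac{\hat p^2q+\hat q^2p}\zeta=\hat pq+\hat qp-\frac y{2\zeta}.$$

Consequently

$$\dot H=\sum_{i\in K}\Big(1-\frac{\zeta_i}{y_i}\Big)\Big(\frac12-p_iq_i\Big)\le-(p-\hat p)^T(q-\hat q)-\frac12\sum_{i\in K}\Big(\frac{y_i}{\zeta_i}+\frac{\zeta_i}{y_i}-2\Big).$$

By (7) applied to $y-\zeta$, this is negative for $y\ne\zeta$. So $\zeta$ is globally asymptotically stable in $O_\sigma$. The direction of $y$ follows (14) in the time $\int\|y\|^2dt$, which proves the first claim.

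By (7), some $i\in Z$ has $h_i(\zeta)<0$. Row $i$ of $f'(\zeta)$ is $-h_i(\zeta)$ times the $i$-th unit row. So $-h_i(\zeta)$ is a positive eigenvalue. □

## 4. Convergence and iteration bound

We return to Figure 1 and first determine all two-cycles.

**Theorem 1.** *A positive pair lies on a two-cycle if and only if its step satisfies $\Delta x\Delta s=0$.*

*Further, let $p$ be a difference of two positive vectors of $e+\mathcal L$, let $q$ be a difference of two positive vectors of $e+\mathcal L^\perp$, and suppose $pq=0$. Then exactly one positive feasible pair has the step $(-p,-q)$.*

*Proof.* Let $(-p,-q)$ be the step at $(x^0,s^0)$. On a two-cycle $z^1=z^0$, so (2) excludes $p_iq_i>0$. Since $p^Tq=0$, we get $pq=0$. Conversely, let $pq=0$. Then $w^1=1/w^0$, and for each $i$ one of $x_i,s_i$ is unchanged. So the new pair is positive, and (1) and (2) show that the next step returns to the start.

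Now let $p,q$ be as in the second statement. A positive pair has the step $(-p,-q)$ if and only if $x(x-p)s(s-q)=e$. Put $\tilde x=\min(x,x-p)$ and $\tilde s=\min(s,s-q)$. The condition becomes

$$\tilde x(\tilde x+|p|)\,\tilde s(\tilde s+|q|)=e,\qquad \tilde x,\tilde s>0.$$

Equivalently, $\tilde s_i=\psi_i(\tilde x_i)$ for all $i$, where each $\psi_i$ is a decreasing homeomorphism of $(0,\infty)$.

By hypothesis, feasibility means $\tilde x\in\hat x+\mathcal L$ and $\tilde s\in\hat s+\mathcal L^\perp$ for certain $\hat x,\hat s>0$. The solutions therefore correspond to the stationary points of

$$\sum_{i=1}^n\int_1^{\tilde x_i}\big(\hat s_i-\psi_i(t)\big)\,dt$$

on the positive part of $\hat x+\mathcal L$. Each summand is strictly convex. Its slope tends to $-\infty$ at $0$ and to $\hat s_i>0$ at infinity. So there is exactly one stationary point. □

**Theorem 2.** *There is $\bar\eta>0$, depending only on $\mathcal L$, with the following property. If $\eta_0\le\bar\eta$, then all iterates are positive and $\Phi(v^k)\le C\Phi(v^0)$. The even and the odd iterates converge to the two points of a possibly trivial two-cycle. The error after $k\ge1$ steps is at most $C/\sqrt k$.*

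*Proof.* Suppose that $\eta_j\le\rho$ for all $j\le N$, where $\rho$ is small. Let $z(t)$ be the piecewise linear path with $z(j)=z^j$. By Lemma 3, on $[j,j+1]\subseteq[0,N]$ we have

$$\|f(z(t))-f(z^j)\|\le C\rho^2\|f(z^j)\|,\qquad\|\dot z(t)-f(z^j)\|\le C\rho\|f(z^j)\|.$$

Hence $G\le C\rho\ell$ on $[k,N]$. If $\rho$ is below a threshold depending on $\mathcal L$, this term can be absorbed in (10). We obtain

$$\sum_{j=k}^{N-1}\|z^{j+1}-z^j\|\le C\operatorname{dist}(z^k,E),\qquad G\le C\rho\|z^k\|.\tag{16}$$

Take $k=0$, and use (1) and $\|z^0\|\le C\eta_0$. This gives $\eta_j\le C_1\eta_0$ for all $j\le N+1$, where $C_1\ge1$ does not depend on $\rho$ or $N$. Choose $\rho=C_1\eta_0$, which is below the threshold if $\bar\eta$ is small. By induction, $\eta_j\le\rho$ for all $j$. So the iterates are positive, and (16) holds with $N=\infty$.

In particular, $\|z^k\|\le C\|z^0\|$. Since $\Phi(v)=\frac12\sum_iu_i^2/w_i$, the bound on $\Phi$ follows from (5). By (1), the even and the odd iterates converge, with error at most $2T_k$, where

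$$T_k:=\sum_{j\ge k}\|z^{j+1}-z^j\|.$$

By continuity the two limits form a two-cycle. Finally, (16), (4) and (6) give $T_k^3\le C(T_k-T_{k+1})$. So $T_{k+1}^{-2}\ge T_k^{-2}+\gamma$ as long as $T_{k+1}>0$, and $T_k\le C/\sqrt k$. □

In the setting of Theorem 2, denote the displacement of the limiting cycle by

$$p^*:=\lim_{k\to\infty}(x^{2k}-x^{2k+1})\in\mathcal L,\qquad q^*:=\lim_{k\to\infty}(s^{2k}-s^{2k+1})\in\mathcal L^\perp.$$

Then $p^*+q^*=\lim z^k$, and $p^*q^*=0$ by Theorem 1.

**Theorem 3.** *There is $C_*$, depending only on $\mathcal L$, such that $\eta_0\le\bar\eta$ implies*

$$|\Pi(p^*+q^*)-2^n\Pi(u^0)|\le C_*\eta_0\|u^0\|^n.\tag{17}$$

*Suppose in addition that*

$$|\Pi(u^0)|>C_*\eta_0\|u^0\|^n.\tag{18}$$

*Then for each $i$ exactly one of $p_i^*,q_i^*$ is nonzero, and it has the sign of $v_i^0-1$. For $0<\varepsilon\le\frac12$, the error is at most $\varepsilon$ after*

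$$C\chi^2\log\frac1\varepsilon\quad\text{steps},\qquad\text{where }\chi:=\frac{\|u^0\|^{n-1}}{|\Pi(u^0)|}.$$

*Proof.* We have $\nabla\Pi^Tf=-\Pi\,e^Th=0$. Along the piecewise linear path, therefore, $\frac d{dt}\Pi(z)=\nabla\Pi^Tg$. By (16),

$$|\Pi(z(t))-\Pi(z^0)|\le C\|z^0\|^{n-1}G\le C\eta_0\|z^0\|^n.$$

Together with (5), this gives $|\Pi(z(t))-2^n\Pi(u^0)|\le C_*\eta_0\|u^0\|^n$ for all $t$, and (17) follows.

Assume (18). Then $|u_i^0|>C_*\eta_0\|u^0\|$ for all $i$. If $C_*$ is chosen large enough, (5) shows that $z^0$ has the signs of $u^0$. Also $|\Pi(z(t))|\ge|\Pi(u^0)|$ for all $t$. So no coordinate changes sign, and $\min_i|z_i(t)|\ge\gamma/\chi$. This proves the claim about $p^*$ and $q^*$.

The second bound in (4) now gives $T_k\le C\chi^2(T_k-T_{k+1})$. Hence $T_k\le T_0\exp(-\gamma k/\chi^2)$. □

For feasible starts $\eta_0=O(\|u^0\|)$. So (18) holds for every direction of $u^0$ off the coordinate hyperplanes, once $\|u^0\|$ is small. A barrier update at an exact center produces the direction $e$.

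**Corollary 1.** *Let $\mathcal L$ be the null space of a matrix $A$, and start from $x^0=s^0=(1+\theta)e$. There is $\theta_0(A)>0$ such that, for $0<\theta\le\theta_0(A)$,*

$$Ap^*=0,\qquad q^*\in\operatorname{range}A^T,\qquad p^*\ge0,\qquad q^*\ge0,\qquad p^*+q^*>0.$$

*Accuracy $\varepsilon\le\frac12$ is reached after $C\theta^{-2}\log(1/\varepsilon)$ steps.*

*Proof.* Here $u^0=(2\theta+\theta^2)e$ and $\eta_0=2\theta\sqrt n$. Apply Theorem 3. □

Every nonnegative vector in $\mathcal L$ is orthogonal to $q^*$, so its support is contained in that of $p^*$. In particular, apply the corollary to the matrix $[A,\,-b]$. Then $(P)$ is feasible if and only if $p^*_{n+1}>0$, and in that case $(p_1^*,\dots,p_n^*)/p^*_{n+1}$ is a feasible point.

For the last theorem we use a result of Benaïm [2, Propositions 4.1 and 5.3, Theorem 5.7]. Let $F$ be a bounded Lipschitz vector field. Let a bounded sequence satisfy

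$$\omega^{k+1}=\omega^k+\tau_k\big(F(\omega^k)+o(1)\big),\qquad 0<\tau_k\to0,\qquad\sum_k\tau_k=\infty.\tag{19}$$

Then its set $\Omega$ of limit points is invariant under the flow of $F$, and the flow restricted to $\Omega$ has no attractor other than $\Omega$.

**Theorem 4.** *Consider the positive feasible pairs whose iterates stay positive and converge to the center. They form a Lebesgue null set in the $n$-dimensional space $(e+\mathcal L)\times(e+\mathcal L^\perp)$.*

*Proof.* Use the coordinate $\xi=(x-e)+(s-e)$ on this space, so that $u=\xi+O(\|\xi\|^2)$. The step map is analytic on the convex set of positive feasible pairs. By (5), its Jacobian at the center is $-I$. Its critical points therefore form a null set, and preimages of null sets are null. In particular, we may disregard orbits that hit the center exactly.

By (5), $z^0=2\xi+O(\|\xi\|^2)$ is an analytic local coordinate. Near the center, therefore, $z^{k+1}=\Psi_k(z^k)$, where $\Psi_k$ is analytic and depends only on the parity of $k$. By (6) and analyticity,

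$$\Psi_k(z)=z+f(z)+O(\|z\|^4),\qquad\Psi_k'(z)=I+f'(z)+O(\|z\|^3).\tag{20}$$

*The directions converge.* Let $0\ne z^k\to0$, and put $\omega^k=z^k/\|z^k\|$ and $\tau_k=\|z^k\|^2$. Since $\|z^{k+1}\|\ge(1-C\tau_k)\|z^k\|$ for large $k$, we have $\sum\tau_k=\infty$. By (20), the relation (19) holds for the field in (14), cut off away from the unit sphere.

Every $\omega\in\Omega$ has a free sign pattern. Otherwise, by Lemma 6(a), the solution starting at $\omega$ tends to some nonzero $z^*\in E$. Choose a subsequence with $\omega^k\to\omega$, and rescale the corresponding tails of the piecewise linear path so that they start at $\omega^k$. By (16), their defects are at most $C\eta_k\to0$. By Gronwall's inequality, they come arbitrarily close to $z^*$. By Lemma 5, their remaining length is then arbitrarily small. This is impossible, since each tail tends to $0$.

Choose a sign pattern $\sigma$ of largest support among those occurring in $\Omega$. Since $\Omega$ is closed and invariant, Lemma 6(b) gives $\omega_\sigma\in\Omega$. By the choice of $\sigma$, all points of $\Omega$ near $\omega_\sigma$ lie in $O_\sigma$. So $\{\omega_\sigma\}$ is an attractor in $\Omega$, and hence $\omega^k\to\omega_\sigma$.

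*Each direction is approached from a null set.* We use the standard cone argument of stable manifold theory. By Lemma 6(b) and homogeneity, $B:=f'(\omega_\sigma)$ has a positive eigenvalue. Write $d=d_++d_-$, where $d_+$ belongs to the spectral subspace of $B$ for eigenvalues with positive real part and $d_-$ to the complementary one. For a suitable inner product, with norm $|\cdot|$, and some $\lambda>0$,

$$\langle d_+,Bd_+\rangle\ge3\lambda|d_+|^2,\qquad\langle d_-,Bd_-\rangle\le\lambda|d_-|^2.$$

Let $V_\sigma$ be the intersection of a narrow open convex cone about $\omega_\sigma$ with a small ball about $0$. Let $W_\sigma$ be the set of $z^0$ whose sequences stay in $V_\sigma$ and tend to $0$. By (20), the difference of two such sequences satisfies

$$d^{k+1}=d^k+t_k(B+R_k)d^k,\qquad t_k>0.$$

Here $t_k$ and $\|R_k\|$ can be made uniformly as small as we wish by shrinking $V_\sigma$. Hence $|d_+^k|\ge|d_-^k|$ implies

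$$|d_+^{k+1}|\ge(1+2\lambda t_k)|d_+^k|\ge|d_-^{k+1}|.$$

Since $d^k\to0$, the difference of two distinct points of $W_\sigma$ must satisfy $|d_+|<|d_-|$. So $W_\sigma$ lies in a Lipschitz graph over a proper subspace, and is a null set.

Every orbit under consideration has an even iterate in one of the finitely many sets $W_\sigma$. Taking preimages completes the proof. □

## 5. An example

Let $A=(a,\,-1)$ with $a>0$, and let $b=Ae$ and $c=e$. The $1$-center is $(e,e)$, and $\mathcal L$ is spanned by $(1,a)$. Start at the $(1+\theta)$-center, with small $\theta>0$, and iterate with $\mu=1$. Then $u^0=\theta e$.

The only nonnegative vector in $\mathcal L^\perp$ is $0$. Theorem 3 therefore gives $q^*=0$, and (17) determines the size of $p^*$:

$$p^*=2\theta\,(a^{-1/2},\,a^{1/2})+O(\theta^2).$$

So the dual iterates converge while the primal iterates oscillate forever. By (5),

$$\lim_{\theta\downarrow0}\ \lim_{k\to\infty}\frac{\Phi(v^k)}{\Phi(v^0)}=\frac12\Big(a+\frac1a\Big).$$

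Thus full steps along $-\nabla\Phi$ can increase $\Phi$ by an arbitrarily large factor, already for $n=2$ and arbitrarily close to the center. The constant in the bound $\Phi(v^k)\le C\Phi(v^0)$ cannot be made independent of the data.

## 6. Concluding remarks

The full self-regular step cannot replace the Newton centering steps of [8]. The effect comes from the step length: a half step gives the new products $\frac12(w+w^{-1})+\frac14\Delta x\Delta s$, which differ from $e$ only to second order. Near the center, the full step instead nearly conserves the product of the oscillation amplitudes, while making their primal and dual parts complementary.

Theorems 1 and 4 are global, whereas Theorems 2 and 3 are local. Their constants come from a compactness argument, so Corollary 1 is not a polynomial complexity result. It remains open to bound these constants in terms of a condition number of $A$, and to decide what happens in semidefinite programming, where strictly complementary pairs need not exist.
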